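# Optimal Transport with Random Marginals: An Exact Solution, Tempered or Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization changes optimal transport (OT) in ways that are usually assessed by experiments on random instances. We show that, for marginals drawn uniformly from the simplex with a Gamma total mass, such instances can be solved exactly. At every finite size, the Kantorovich problem with independent random costs has the same law of potentials, the same mean plan and the same mean value as an explicit regularized problem with deterministic costs. Entropic regularization corresponds to Gumbel noise, and its tempered versions to other extreme value laws. We deduce a closed formula for the expected cost of the $m\times n$ random transportation problem. It is asymptotic to $\pi^2/(3n)$ when $m=n$, and its integer version contains Parisi's assignment formula as a limiting case. We also obtain the limiting cost and sparsity of tempered regularized plans, and a closed form for the approximation ratio of tempered Sinkhorn balancing.

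## 1 Introduction

A transport plan can be computed by linear programming, which returns a tree, or after adding a strictly convex penalty, which spreads the mass and allows scaling algorithms (Cuturi 2013). Amid, Nielsen, Nock and Warmuth (2023) use tempered exponentials to move between these two situations. Their work leaves quantitative questions open. How sparse is a tempered plan? How much does it cost? How far from optimal is their reduction to Sinkhorn balancing? They study these questions numerically, with independent uniform costs and random marginals.

When all masses are equal, the unregularized experiment is the random assignment problem. Its expected cost for exponential entries is $\sum_{k\le n}k^{-2}$, one of the few exact formulas in random optimization. Unequal masses split, and the optimal plan becomes a weighted spanning tree. To our knowledge, even the limiting cost was unknown in that case, with or without regularization.

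This paper shows that uniformly random marginals make the whole family solvable. There are three main results.

- **Regularization is noise** (Theorem 1). A convex penalty $f$ on an entry can be exchanged for the random linear cost $f'(\eta)$, where $\eta$ is a standard exponential variable. The exchange is exact at every size.
- **The random transportation problem has a closed form** (Theorems 2 and 3). For exponential costs, we find the full law of the optimal solution and its expected cost.
- **One scalar equation describes large regularized problems** (Theorem 4). It gives their cost and sparsity. As $\lambda\to\infty$, the algorithm of Amid et al. at temperature $t\in(0,1)$ has asymptotic approximation ratio $12\,\Gamma(tt^*)/(\pi^2\Gamma(t^*)^2)$, where $t^*=1/(2-t)$.

The proofs are collected in the appendix.

## 2 Definitions

### Optimal Transport With Random Marginals

We index the entries of $m\times n$ matrices by the edges $e=(i,j)$ of the complete bipartite graph, and set $d\doteq m+n-1$. For non-negative $r,c$ with equal sums, $U(r,c)$ is the set of non-negative matrices with row sums $r$ and column sums $c$. The Kantorovich problem is
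$$\mathrm{OT}_M(r,c)\doteq\min_{P\in U(r,c)}\langle P,M\rangle .$$
Dual potentials are written $(u,v)$ and normalized by $v_n=0$. We put $z_e\doteq u_i+v_j$. The letter $\eta$ always denotes independent exponential variables of mean one.

**Definition 1.** Marginals are *uniform* if they are independent and uniformly distributed on the simplices $\Delta_m$ and $\Delta_n$. They are *exponential* if they are uniform marginals multiplied by a common independent total mass $S\sim\mathrm{Gamma}(d,1)$.

The marginals of an instance are always drawn independently of its costs. Kantorovich plans and Sinkhorn scalings are homogeneous in the marginals, so for them the factor $S$ is only a normalization.

### Links

**Definition 2.** A *link* is a continuous non-decreasing map $\Psi:\mathbb R\to[0,\infty]$, with $\Psi(-\infty)=0$ and $\Psi(+\infty)=\infty$, that is $C^1$ with positive derivative on $\{0<\Psi<\infty\}$ and such that $\Psi^{-1}(\eta)$ is integrable.

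A link defines two objects:

- the *random cost* $\Psi^{-1}(\eta)$, which exceeds $z$ with probability $e^{-\Psi(z)}$;
- the strictly convex *penalty* $f(q)\doteq\int_0^q\Psi^{-1}(x)\,dx$.

Every integrable law with a positive continuous density on an open interval arises in this way. Given one link per edge, the *regularized problem* is
$$\min_{Q\in U(r,c)}\ \sum_e f_e(Q_e). \tag{1}$$
The function $f_e(q)-z_eq$ is minimized on $[0,\infty)$ at $q=\Psi_e(z_e)$. So any matrix in $U(r,c)$ of the form $Q_e=\Psi_e(u_i+v_j)$ is the unique solution of (1). We then call $(u,v)$ potentials of (1).

The tempered functions are $\log_tq\doteq(q^{1-t}-1)/(1-t)$ and $\exp_tz\doteq[1+(1-t)z]_+^{1/(1-t)}$. They reduce to $\log$ and $\exp$ at $t=1$.

## 3 Related Work

For random assignment, Mézard and Parisi (1985) predicted the limit $\pi^2/6$, and Aldous (2001) proved it. The finite formula was conjectured by Parisi (1998). It was proved by Linusson and Wästlund (2004) and by Nair, Prabhakar and Sharma (2005). Wästlund (2010) treats flow problems with unit edge capacities, and Wästlund (2026) computes the law of the assignment cost. Our edges have no capacities, and our masses are unequal.

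Conditioning on the optimal basis appears in Dyer, Frieze and McDiarmid (1986), where it yields inequalities. The work closest to ours in technique is the central limit theorem of Mordant (2026) for random assignment. He changes variables from costs to dual potentials and obtains a density with a tree polynomial. He then approximates it by a law with independent exponential gaps, using a Ferrers structure. We use the same kind of change of variables and the same ordering of potentials. The new observation is that, with exponential marginals, the tree polynomial is the Jacobian of a second transport problem. No approximation is then needed.

Noise and regularization are known to be equivalent for a single discrete choice. This extends to transport problems in which every type has a continuum of agents (Choo and Siow 2006; Taşkesen, Shafieezadeh-Abadeh and Kuhn 2021). On a general fixed polytope, noise induces a regularizer that is only defined implicitly (Berthet et al. 2020). After averaging over the marginals, we get an explicit separable one.

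Tsallis and sparse penalties for OT are due to Muzellec et al. (2017) and Blondel, Seguy and Rolet (2018). Landa (2022) and Duan, Lyu and Powell (2026) study Sinkhorn scalings of random matrices that stay close to the scaling of their mean. Section 6 concerns the opposite regime, where a few entries carry most of each row.

## 4 Regularization Is Noise

**Theorem 1.** *Let $(\Psi_e)$ be any links. Consider the Kantorovich problem with costs $M_e=\Psi_e^{-1}(\eta_e)$ and exponential marginals. Let $P$ be its optimal plan, $T$ the support of $P$, and $(u,v)$ its potentials. Put $Q_e\doteq\Psi_e(z_e)$.*

1. *The marginals of $Q$ are exponential. For these marginals, $Q$ solves (1) and $(u,v)$ are its only potentials. Hence the potentials of the two problems have the same law.*
2. *Given $(u,v)$, the support $T$ is a spanning tree drawn with probability proportional to $\prod_{e\in T}\Psi_e'(z_e)$. Given $(u,v,T)$, the costs off $T$ are independent, each conditioned to exceed $z_e$. Given $(M,T)$, the entries $(P_e)_{e\in T}$ are independent standard exponentials.*
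3. *$\mathbb EP=\mathbb EQ$, and $\mathbb E\langle P,M\rangle=\mathbb E\sum_ef_e(Q_e)$.*

The marginals of $P$ and $Q$ agree in law, but not outcome by outcome.

**Remark 1.** The proof applies to any linear program $\min\{\langle M,x\rangle:Ax=b,\ x\ge0\}$ in which $A$ has full row rank and $A^\top y=\mathbf 1$ for some $y$. One draws $b$ with density proportional to $e^{-\langle y,b\rangle}$ on the feasible cone. Trees become bases, and their weights gain the factor $\det(A_T)^2$. This covers multi-marginal OT.

### Tempered Exponentials and Extreme Values

Let $h_t(q)\doteq\int_0^q\log_t$. Up to a constant, this is the Bregman generator used by Amid et al. Consider
$$\min_{Q\in U(r,c)}\ \langle Q,M\rangle+\frac1\lambda\sum_eh_t(Q_e). \tag{2}$$
This is (1) with links $\Psi_e(z)=\exp_t(\lambda(z-M_e))$, so Theorem 1 gives the following.

**Corollary 1.** *Fix any matrix $M$, any $\lambda>0$ and any $t<2$. Let $G_e\doteq\log_t\eta_e$. Under exponential marginals, problem (2) and the Kantorovich problem with costs $M+G/\lambda$ have the same law of potentials, the same mean plan and the same mean value.*

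The variable $-G_e$ follows the generalized extreme value law of shape $t-1$. The temperature is thus an extreme value index, and $t=1$ is the Gumbel case. Problem (2) can have zero entries exactly when the noise $G_e$ is bounded below, that is, when $t<1$.

### Sparsity at Finite Size

The identity transfers the sparsity of a tree to the regularized plan.

**Corollary 2.** *Let the costs be independent, with densities bounded by $\sigma$. Let $Q$ solve (2) with $t<1$ and exponential marginals, and put $\varepsilon\doteq\Gamma(1-t)/\lambda$. Then*
$$\mathbb E\big[\langle Q,M\rangle-\mathrm{OT}_M\big]\le\varepsilon\,\mathbb ES,\qquad \mathbb E\,|\mathrm{supp}\,Q|\le m+n-1+\sigma\varepsilon\,mn .$$

The costs need not be identically distributed. They may be an arbitrary matrix plus small independent perturbations.

## 5 The Exact Cost of Random OT

Standard exponential costs have the link $[z]_+$, so their penalty is $q^2/2$. This case can be solved completely. Write $\mathrm B_{ij}\doteq(i-1)!\,(j-1)!/(i+j-1)!$.

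### Uniform Marginals

**Theorem 2.** *Let the costs be independent standard exponentials and the marginals uniform.*

1. *Sort the $m+n$ numbers $u_i$ and $-v_j$ in decreasing order. The order is uniform among those that start with a row and end with a column. Given the order, the $d$ gaps are independent exponentials. A gap with $a$ rows above it and $b$ columns below it has rate $ab$. Given the potentials, $T$ is a uniform spanning tree of the graph $\{e:z_e>0\}$.*
2. *The expected optimal cost is*
$$C_{m,n}=\frac1m\sum_{i=1}^m\frac1{i^2}+\frac1n\sum_{j=1}^n\frac1{j^2}+\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\mathrm B_{ij}\Big(1-\frac1i-\frac1j\Big). \tag{3}$$
*In particular, $C_{n,n}=\pi^2/(3n)+O(n^{-2})$.*

Equal masses $1/n$ cost $\pi^2/(6n)$ to first order. Uniformly random masses therefore cost asymptotically twice as much.

As a check, (3) gives $C_{2,2}=7/8$. Directly, the optimal tree consists of the cheaper diagonal, of mean cost $5/4$, and a uniformly chosen entry of the other diagonal, whose total has mean $11/4$. Each tree entry has mean mass $1/3$, and $(5/4+11/8)/3=7/8$.

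### Integer Marginals

The same solution covers a family that joins this model to the assignment problem.

**Theorem 3.** *Let the costs be independent standard exponentials, and let $\ell\ge m$ be an integer. Draw $r$ uniformly among vectors of positive integers with sum $\ell$. Independently, draw $c$ uniformly among vectors of non-negative integers with sum $\ell$ and $c_n\ge1$. Then*
$$\mathbb E\,\mathrm{OT}_M(r,c)=(\ell-m)\,C_{m,n}+\frac dn\Big(\sum_{j=1}^n\frac1{j^2}+\frac1m\sum_{i=1}^m\frac1i-\frac1m\sum_{i=1}^m\sum_{j=1}^n\frac{\mathrm B_{ij}}j\Big). \tag{4}$$

Dividing by $\ell$ and letting $\ell\to\infty$ returns (3). Taking $\ell=m$ and $n\to\infty$ returns Parisi's formula for the $m\times m$ assignment problem, as checked in the appendix.

## 6 Tempered Plans at Large Size

### A Limit Theorem

Now let $m=n$, and let the costs be independent and uniform on $[0,1]$, as in the experiments of Amid et al. Write $\xi_e\doteq nM_e$. We consider three plans $Q$ with exponential marginals.

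- **(K)** The Kantorovich plan.
- **(R)** The solution of (2), with $t\in[0,1]$ and $\lambda=\kappa n$. Put $\psi(z,\xi)\doteq\exp_t(\kappa(z-\xi))$.
- **(S)** The Sinkhorn scaling of the seed $(\delta+\xi_e)^{-s}$, with $s>2$ and $\delta\ge0$. Put $\psi(z,\xi)\doteq e^z(\delta+\xi)^{-s}$.

The parameters $t,\kappa,s,\delta$ are fixed. Let $F\doteq1-e^{-\psi}$ in cases (R) and (S), and $F(z,\xi)\doteq\mathbf 1\{\xi\le z\}$ in case (K). Define
$$\Phi(z)\doteq\int_0^\infty F(z,\xi)\,d\xi,\qquad\Lambda(z)\doteq\int_0^\infty\xi F(z,\xi)\,d\xi .$$

**Theorem 4.** *Let $R,R'$ be independent exponentials of mean $2$. In each case there is a unique non-decreasing $V:(0,\infty)\to\mathbb R$ such that*
$$\mathbb E\,\Phi\big(V(x)+V(R)\big)=x\quad\text{for all }x>0. \tag{5}$$
*Put $Z\doteq V(R)+V(R')$. As $n\to\infty$, in probability,*
$$n\,\langle Q/S,M\rangle\to\tfrac12\,\mathbb E\Lambda(Z).$$
*In case (R) with $t<1$, also in probability,*
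$$\frac{|\mathrm{supp}\,Q|}n\to\mathbb E\Big[Z+\frac1{(1-t)\kappa}\Big]_+ .$$

Equation (5) is of Mézard–Parisi type. A direct cavity analysis of a regularized problem would pass whole functions as messages. Theorem 1 reduces the problem to the law of one real variable.

### The Approximation Ratio of Tempered Sinkhorn Balancing

With the expected seed and $t\in(0,1)$, Algorithm 2 of Amid et al. applies Sinkhorn balancing to the matrix with entries
$$\big(1+(1-t)(2-t)\lambda M_e\big)^{-s},\qquad s=\frac{2-t}{1-t}.$$
Call the balanced matrix $P^\lambda$. This is case (S) with $\delta=n/((1-t)(2-t)\lambda)$, so Theorem 4 gives its cost whenever $\lambda$ is proportional to $n$. Amid et al. observe that the cost levels off as $\lambda$ grows. The level has a closed form.

**Corollary 3.** *For uniform costs and uniform marginals, $n\,\mathrm{OT}_M\to\pi^2/3$ in probability. For every $t\in(0,1)$, in probability,*
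$$\lim_{\lambda\to\infty}\frac{\langle P^\lambda,M\rangle}{\mathrm{OT}_M}\ \xrightarrow[n\to\infty]{}\ \frac{12}{\pi^2}\cdot\frac{\Gamma(tt^*)}{\Gamma(t^*)^2}.$$

This ratio diverges as $t\to0$ and is about $1.78$ at $t=1/2$. It decreases with $t$, in agreement with their experiments. Its limit as $t\to1$, however, is $12/\pi^2\approx1.216$. So at any fixed $t\in(0,1)$, sending $\lambda$ to infinity leaves an asymptotic excess cost above $21\%$.

## 7 Conclusions

Under exponential marginals, a regularized transport problem and a Kantorovich problem with matching noise share their potentials. This solves the random transportation problem and quantifies the sparsity and cost of tempered plans. The method needs random marginals, and convex penalties that do not depend on them. It therefore covers the expected-seed algorithm of Amid et al. It does not cover their non-convex measured cost or, for $t\ne1$, the exact minimizer of a divergence to the independence table.

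# Appendix

## A A Primer on Transport Trees

### Bases

Let $A$ be the $d\times mn$ matrix that sends a plan to $b=(r_1,\dots,r_m,c_1,\dots,c_{n-1})$. Then $z=A^\top w$ for $w=(u_1,\dots,u_m,v_1,\dots,v_{n-1})$. For a set $T$ of $d$ edges, $\det A_T=\pm1$ if $T$ is a spanning tree, and $\det A_T=0$ otherwise.

A spanning tree thus determines a signed plan $A_T^{-1}b$, and potentials with $z_e=M_e$ on $T$. We use three terms:

- $T$ is *dual feasible* if $M_e>z_e$ off $T$;
- $M$ is *generic* if no cycle has zero alternating cost;
- $b$ is *non-degenerate* if no $A_T^{-1}b$ has a zero entry.

For generic $M$ and non-degenerate marginals, complementary slackness shows that exactly one dual feasible tree has a positive plan. This plan and its potentials are the unique primal and dual optima.

**Lemma 1.** *Fix a generic $M$ and draw exponential marginals. There are $N\doteq\binom{m+n-2}{m-1}$ dual feasible trees, and the optimal tree $T$ is uniform among them. Given $T$, the entries $(P_e)_{e\in T}$ are independent standard exponentials.*

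*Proof.* On the cone of marginals, $b$ has density
$$\frac{S^{d-1}e^{-S}}{(d-1)!}\cdot\frac{(m-1)!}{S^{m-1}}\cdot\frac{(n-1)!}{S^{n-1}}=\frac{e^{-S}}N. \tag{6}$$
It is almost surely non-degenerate. For a dual feasible $T$, the substitution $b=A_TP_T$ has Jacobian one and gives $S=\sum_{e\in T}P_e$. So $(T,P_T)$ has density $N^{-1}\prod_{e\in T}e^{-P_e}$ on $\{P_T>0\}$. ∎

The count $N$ is the classical number of cells in a triangulation of a product of simplices (see Postnikov 2009).

### Ferrers Graphs

A bipartite graph is a *Ferrers graph* if it contains $(1,n)$ and $(m,1)$, and if with each edge $(i,j)$ it contains all $(i',j')$ with $i'\le i$ and $j'\le j$. Ehrenborg and van Willigenburg (2004) prove that its spanning trees satisfy
$$\sum_T\prod_ix_i^{\deg_T(i)-1}\prod_jy_j^{\deg_T(j)-1}=\prod_{i=2}^m\Big(\sum_{j\sim i}y_j\Big)\prod_{j=2}^n\Big(\sum_{i\sim j}x_i\Big). \tag{7}$$
So the degrees of a uniform spanning tree can be sampled as follows. Every vertex other than row 1 and column 1 independently *picks* a uniform neighbor. The degree of a vertex is one plus the number of times it is picked.

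## B Proofs

### Proof of Theorem 1

**Step 1: the law of the tree and the potentials.** The costs are almost surely generic. Fix a spanning tree $T$ and substitute $M_T=A_T^\top w$, which has Jacobian one. An edge of $T$ contributes the density $\Psi_e'(z_e)e^{-\Psi_e(z_e)}$. The tree is dual feasible when $M_e>z_e$ on every other edge, and these events have probabilities $e^{-\Psi_e(z_e)}$. By Lemma 1, a dual feasible tree is optimal with probability $1/N$. So $(T,w)$ has density
$$\frac1N\exp\Big(-\sum_e\Psi_e(z_e)\Big)\prod_{e\in T}\Psi_e'(z_e), \tag{8}$$
read as zero if some $\Psi_e(z_e)$ is infinite. This computation and Lemma 1 prove item 2. We have only used that the costs are independent and absolutely continuous, with tails $e^{-\Psi_e}$.

**Step 2: the tree polynomial is a Jacobian.** Let $\beta(w)\doteq A\,(\Psi_e(z_e))_e$ be the marginal vector of $Q$. By the Cauchy–Binet formula,
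$$\det D\beta(w)=\det\big(A\,\mathrm{diag}(\Psi_e'(z_e))\,A^\top\big)=\sum_T\prod_{e\in T}\Psi_e'(z_e).$$
Summing (8) over $T$ shows that $w$ has density $N^{-1}e^{-\sum_eQ_e}\det D\beta(w)$.

Let $\Omega$ be the open set where every $\Psi_e$ is finite and $C^1$ near $z_e$, and where $\det D\beta>0$. Outside $\Omega$, the density vanishes except possibly on finitely many hyperplanes. So $w\in\Omega$ almost surely.

**Step 3: change of variables.** Suppose that $w\in\Omega$ and $\beta(w')=\beta(w)$. Then
$$0=\langle\beta(w)-\beta(w'),w-w'\rangle=\sum_e\big(\Psi_e(z_e)-\Psi_e(z'_e)\big)(z_e-z'_e).$$
All terms are non-negative, so $z'_e=z_e$ whenever $\Psi_e'(z_e)>0$. These edges contain a spanning tree, hence $w'=w$. This proves that the potentials are unique and that $\beta$ is injective on $\Omega$.

It follows that $\beta(w)$ has density $e^{-S}/N$ on the subset $\beta(\Omega)$ of the cone. This density has total mass one, so it agrees with (6) almost everywhere. Item 1 follows.

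Item 3 uses the next lemma. It is an analogue of the gamma-type identities for Poisson processes (Møller and Zuyev 1996).

**Lemma 2.** *For bounded measurable functions $\chi_e$, let*
$$X\doteq\sum_{e\in T}\chi_e(M_e)-\sum_e\int_{-\infty}^{z_e}\chi_e\,d\Psi_e .$$
*Then $\mathbb EX=0$ and $\mathbb EX^2=\mathbb E\sum_{e\in T}\chi_e(M_e)^2$.*

*Proof.* For small $|\epsilon|$, replace $\Psi_e(z)$ by $\int_{-\infty}^z(1+\epsilon\chi_e)\,d\Psi_e$. This again defines absolutely continuous costs, so the corresponding density (8) has total mass one. In other words,
$$\mathbb E\Big[\prod_{e\in T}\big(1+\epsilon\chi_e(M_e)\big)\exp\Big(-\epsilon\sum_e\int_{-\infty}^{z_e}\chi_e\,d\Psi_e\Big)\Big]=1.$$
The sum in the exponent is bounded in absolute value by a constant times $\sum_eQ_e$, which is a Gamma variable by item 1. We may therefore differentiate twice at $\epsilon=0$. The two derivatives give the two claims. ∎

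**Step 4: means.** Let $\chi\ge0$. By Lemma 1, Lemma 2 and monotone convergence,
$$\mathbb E[P_e\chi(M_e)]=\mathbb E[\mathbf 1\{e\in T\}\chi(M_e)]=\mathbb E\int_0^{Q_e}\chi(\Psi_e^{-1}(q))\,dq .$$
Take $\chi=1$, and then $\chi(z)=[z]_+$ and $\chi(z)=[-z]_+$. All terms are finite because $M_e$ is integrable. This proves item 3. ∎

### Proof of Corollary 2

Let $P$ be the Kantorovich plan for $M$ with the same marginals as $Q$. On $U(r,c)$, the penalty $\sum_eh_t(Q_e)$ equals $\sum_eQ_e^{2-t}/((1-t)(2-t))$ plus a constant. By optimality of $Q$,
$$\langle Q-P,M\rangle\le\frac{\sum_eP_e^{2-t}}{\lambda(1-t)(2-t)}.$$
By Lemma 1, the right side has mean $d\,\Gamma(3-t)/(\lambda(1-t)(2-t))=\varepsilon d=\varepsilon\,\mathbb ES$.

For the support, apply Theorem 1 conditionally on $M$. We may take $Q_e=\exp_t(\lambda(z_e-M_e))$, where $T$ and $z$ come from the Kantorovich problem with costs $M+G/\lambda$.

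If $e\notin T$, then $z_e$ equals its value $z_e^0$ in the problem with $e$ deleted. That problem does not involve $(M_e,G_e)$. If moreover $Q_e>0$, then
$$z_e^0-\frac{G_e}\lambda<M_e<z_e^0+\frac1{(1-t)\lambda}.$$
This interval is independent of $M_e$. Its length is $\eta_e^{1-t}/((1-t)\lambda)$, which has mean $\varepsilon$. So each edge lies in $\mathrm{supp}\,Q\setminus T$ with probability at most $\sigma\varepsilon$. Finally, $|T|=d$. ∎

### Proof of Theorem 2

Scaling the marginals changes neither $T$ nor the potentials, so we may use exponential marginals.

**Step 1: the law.** Place row $i$ at height $u_i$ and column $j$ at height $-v_j$. By (8), the pair $(T,w)$ has density
$$N^{-1}\,\mathbf 1\{z_e>0\text{ on }T\}\,e^{-\sum_e[z_e]_+}.$$
The graph $\{z_e>0\}$ joins each row to the columns below it. It is connected exactly when the top vertex is a row and the bottom vertex is a column.

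Fix such an order. Renumber the rows from the top and the columns from the bottom, which gives a Ferrers graph. Let $g_k$ be the $k$-th gap, with $a_k$ rows above it and $b_k$ columns below it. The map from $w$ to the gaps has Jacobian one, and $\sum_e[z_e]_+=\sum_ka_kb_kg_k$. This proves the claims about the gaps and the tree.

By (7), the number of trees is the product of the graph degrees of all vertices except the top and bottom ones. For $k<d$, the vertex just below gap $k$ is either row $a_k+1$, of degree $b_k$, or column $b_k$, of degree $a_k$. Dividing this degree by $a_kb_k$ leaves $1/a_k$ or $1/b_k$ respectively. The last gap has rate $m$. So the order has probability
$$\frac1N\cdot\frac1{(m-1)!}\cdot\frac1{n!}\cdot\frac1m,$$
which is the same for all orders.

**Step 2: edges that cross a gap.** By Lemma 1 and the independence of $S$,
$$d\,C_{m,n}=\mathbb E\sum_{e\in T}M_e=\mathbb E\sum_kg_kK_k=\sum_k\mathbb E\frac{K_k}{a_kb_k},$$
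where $K_k$ counts the edges of $T$ that cross gap $k$.

Fix a gap with parameters $(a,b)$ and use the picks of Section A. Let $I$ count the columns below the gap that pick a row above it. Let $J$ count the rows above the gap that pick a column below it. Columns above the gap are adjacent only to rows above it, so
$$\sum_{i\le a}\deg_T(i)=a+(n-b)+I,\qquad\sum_{j>b}\deg_T(j)=(n-b)+(a-1-J). \tag{9}$$
The difference of these two sums is $K=1+I+J$.

**Step 3: averaging.** Generate the order by giving the $m-1$ inner rows and the $n-1$ inner columns independent uniform times in $[0,1]$. The $d$ spacings have mean $1/d$ and are independent of the order. Hence
$$C_{m,n}=\int_0^1\mathbb E\,\frac{1+I+J}{ab}\,dp,$$
where all quantities refer to the gap that contains time $p$.

Put $q=1-p$. The variables $a-1\sim\mathrm{Bin}(m-1,p)$ and $b-1\sim\mathrm{Bin}(n-1,q)$ are independent, and
$$\mathbb E\frac1a=\frac1m\sum_{i=1}^mq^{i-1},\qquad\mathbb E\frac1b=\frac1n\sum_{j=1}^np^{j-1}.$$
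Each of the $b-1$ inner columns below the gap has a time $p'$ that is uniform on $[p,1]$. It picks a row above the gap with probability $a(p)/a(p')$. Therefore
$$\mathbb E\frac I{ab}=\mathbb E\frac{b-1}b\cdot\frac1q\int_p^1\mathbb E\frac1{a(p')}\,dp'=\Big(1-\frac1n\sum_jp^{j-1}\Big)\frac1m\sum_i\frac{q^{i-1}}i .$$
Since $\int_0^1q^{i-1}p^{j-1}dp=\mathrm B_{ij}$, we get
$$\int_0^1\mathbb E\frac1{ab}\,dp=\frac1{mn}\sum_{i,j}\mathrm B_{ij},\qquad\int_0^1\mathbb E\frac I{ab}\,dp=\frac1m\sum_i\frac1{i^2}-\frac1{mn}\sum_{i,j}\frac{\mathrm B_{ij}}i .$$
By symmetry,
$$\int_0^1\mathbb E\frac J{ab}\,dp=\frac1n\sum_j\frac1{j^2}-\frac1{mn}\sum_{i,j}\frac{\mathrm B_{ij}}j. \tag{10}$$
Adding the three integrals gives (3).

The double sum in (3) is bounded. Its terms with $i=1$ equal $-1/j^2$, those with $j=1$ equal $-1/i^2$, and $\sum_{i,j\ge2}\mathrm B_{ij}=1$. The asymptotic formula follows. ∎

### Proof of Theorem 3

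Root every spanning tree at the column originally labelled $n$. Call an edge a *row edge* if it joins a row to its parent. There are $m$ row edges.

We use the perturbation behind strongly feasible bases (Cunningham 1976). Take $0<\epsilon<1/d$. Subtract $\epsilon$ from every $r_i$, add $\epsilon$ to every $c_j$ with $j<n$, and subtract $d\epsilon$ from $c_n$. The new marginals are positive and balanced.

Consider a tree edge with $k$ vertices in the subtree under it, so that $1\le k\le d$. Its integer flow changes by $-k\epsilon$ if it is a row edge, and by $+k\epsilon$ otherwise. So the new marginals are non-degenerate. The new flow is positive exactly when the integer flow is at least $1$ on row edges and at least $0$ elsewhere. Conversely, every such integer flow of total $\ell$ has marginals of the kind drawn in the theorem.

For generic $M$, the pairs $(r,c)$ are thus in bijection with the pairs formed by a dual feasible tree and such a flow, and that flow is optimal. Every tree carries the same number of flows. So $T$ is uniform among the dual feasible trees, and $(M,T)$ has the same law as in Theorem 2. Given $(M,T)$, the $\ell-m$ surplus units are spread exchangeably over the $d$ edges. Hence
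$$\mathbb E\,\mathrm{OT}_M=(\ell-m)\,C_{m,n}+\mathbb E\sum_{\text{row edges}}M_e .$$

Consider a gap with parameters $(a,b)$. Exactly $a$ row edges have their row above it. By (9), exactly $a-1-J+\mathbf 1\{\text{root above}\}$ have their column above it. So $J+\mathbf 1\{\text{root below}\}$ row edges cross the gap. By symmetry, the root is below with conditional probability $b/n$. As in Step 3 above,
$$\mathbb E\sum_{\text{row edges}}M_e=d\int_0^1\mathbb E\Big[\frac J{ab}+\frac1{na}\Big]dp .$$
Now (10) and $\int_0^1\mathbb E[1/a]\,dp=\frac1m\sum_i1/i$ give (4). ∎

*The assignment limit.* Take $\ell=m$, so that $r=\mathbf 1$, and let $n\to\infty$. With probability tending to one, $c$ is a 0/1 vector, and the problem is then an $m\times m$ assignment. For every $c$, the mean cost is at most $m$. Moreover,
$$\sum_{j\ge1}\frac{\mathrm B_{ij}}j=\int_0^1\frac{-q^{i-1}\log q}{1-q}\,dq=\sum_{k\ge i}\frac1{k^2}.$$
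So (4) tends to $\frac1m\sum_{k\le m}\big(\frac1k+\frac{m-k}{k^2}\big)=\sum_{k\le m}k^{-2}$.

### Proof of Theorem 4

Below, $C$ denotes constants that depend only on the fixed parameters, and $n$ is large.

In all three cases, $\Phi$ is continuous, tends to $0$ at $-\infty$, and is strictly increasing where it is positive.

- In case (R), $\Phi(z)=\mathbb E[z-G/\kappa]_+$ and $\Lambda(z)=\frac12\mathbb E[z-G/\kappa]_+^2$, with $G=\log_t\eta$. Case (K) is the same with $G=0$.
- In case (S) with $\delta=0$,
$$\Phi(z)=\Gamma(1-1/s)\,e^{z/s},\qquad\Lambda(z)=\tfrac12\Gamma(1-2/s)\,e^{2z/s}. \tag{11}$$
Taking $\delta>0$ lowers $\Lambda$, and lowers $\Phi$ by at most $\delta$.

So $\omega\doteq1+\Phi$ is comparable to $1+[z]_+$ or to $1+e^{z/s}$, and
$$\omega(x+y)\le C\,\omega(x)\,\omega(y),\qquad\Lambda\le C\omega^2. \tag{12}$$

**Step 1: two uses of Theorem 1.** Define $\zeta_e$ by $\psi(\zeta_e,\xi_e)=\eta_e$, or by $\zeta_e=\xi_e$ in case (K). Then $\mathbb P(\zeta_e\le z\mid\xi_e)=F(z,\xi_e)$. Solve the Kantorovich problem with costs $\zeta$ and exponential marginals, and let $P,T,z$ describe its solution.

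Conditionally on $\xi$, the costs $\zeta_e$ have links $\psi(\cdot,\xi_e)$. By Theorem 1, the matrix $Q_e\doteq\psi(z_e,\xi_e)$ has exponential marginals that are independent of $\xi$. So $(\xi,Q)$ has the law in the statement. In case (K) we take $Q=P$.

Without conditioning, the $\zeta_e$ are independent with the common link $\Phi_n/n$, where
$$\Phi_n(z)\doteq-n\log\Big(1-\frac1n\int_0^nF(z,\xi)\,d\xi\Big).$$
By Theorem 1 again, the matrix $\hat Q_e\doteq\Phi_n(z_e)/n$ has exponential marginals, which we call $(\hat r,\hat c)$. The same potentials thus solve a problem in which no random cost appears.

We have $\Phi-\Lambda/n\le\int_0^nF\,d\xi\le\Phi$. With (12), this gives
$$|\Phi_n-\Phi|\le Cn^{-1/3}\quad\text{on }\{\Phi\le n^{1/3}\}. \tag{13}$$

**Step 2: a bound on the potentials.** Let $\mathcal G$ be the event that
$$\sum_i\hat r_i\ge n,\qquad\sum_i\hat r_i^2\le9n,\qquad\sum_j\hat c_j^2\le9n,\qquad\max_{i,j}\{\hat r_i,\hat c_j\}\le\log^2n .$$
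Each of $\hat r,\hat c$ has the law of $(S\eta_i/\sum_k\eta_k)_i$. Moment bounds for sums of independent variables, and a union bound for the maximum, give $\mathbb P(\mathcal G^c)=O(n^{-3})$. Every moment of $\hat r_i$ and $\hat c_j$ is bounded in $n$.

Work on $\mathcal G$. Sort the rows and columns by decreasing potential, so that $\hat Q_{ij}$ is non-increasing in both indices. Let $k=\lceil n/144\rceil$. By the Cauchy–Schwarz inequality, the first $k-1$ rows carry mass at most $n/4$, and so do the first $k-1$ columns. The remaining entries carry at least $n/2$, and each is at most $\hat Q_{kk}$. Also $k\hat Q_{ik}\le\hat r_i$ and $k\hat Q_{kj}\le\hat c_j$. Thus
$$\Phi_n(z_{kk})\ge\tfrac12,\qquad\Phi_n(z_{ik})\le144\,\hat r_i,\qquad\Phi_n(z_{kj})\le144\,\hat c_j .$$
By (13) and monotonicity, $z_{kk}\ge-C$, $\omega(z_{ik})\le C(1+\hat r_i)$ and $\omega(z_{kj})\le C(1+\hat c_j)$.

Shift the potentials so that $u_k=v_k$. Since $z_{ij}=z_{ik}+z_{kj}-z_{kk}$, the bounds (12) give
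$$\omega(z_{ij})\le C(1+\hat r_i)(1+\hat c_j),\qquad\omega(u_i)\le C(1+\hat r_i),\qquad\omega(v_j)\le C(1+\hat c_j). \tag{14}$$
In particular, (13) applies at every $z_e$, and $\max_e\hat Q_e\to0$ uniformly on $\mathcal G$.

**Step 3: the limit equation.** View the increasing rearrangements of $\hat r,\hat c,u,v$ as step functions on $(0,1)$. By the law of large numbers, the first two converge in $L^1$, in probability, to $\rho(p)\doteq-2\log(1-p)$.

Take any sequence of outcomes in $\mathcal G$ along which this convergence holds. By monotonicity it also holds pointwise. By (14) and Helly's theorem, along a subsequence the potentials converge pointwise to non-decreasing functions $u,v$ with values in $[-\infty,\infty)$. By (14), the integrands in the marginal equations of $\hat Q$ are bounded in $L^2$. So we may pass to the limit:
$$\int_0^1\Phi(u(p)+v(q))\,dq=\rho(p),\qquad\int_0^1\Phi(u(p)+v(q))\,dp=\rho(q). \tag{15}$$
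Since $\rho>0$, the functions $u$ and $v$ are finite.

Let $(u',v')$ be another non-decreasing solution of (15). Put $\Delta u=u-u'$ and $\Delta v=v-v'$. By Fubini's theorem,
$$\iint\big[\Phi(u+v)-\Phi(u'+v')\big]\big[\tanh\Delta u(p)+\tanh\Delta v(q)\big]\,dp\,dq=0 .$$
The second bracket has the sign of $\Delta u(p)+\Delta v(q)$, so the integrand is non-negative. Hence $\Delta u(p)+\Delta v(q)=0$ almost everywhere on $\{\Phi(u+v)>0\}$.

For each $p$, this set contains all $q$ near $1$, and symmetrically. So $\Delta u$ and $\Delta v$ are opposite constants almost everywhere, and then everywhere by (15). The pair $(v,u)$ is also a solution, so $u-v$ is constant. There is therefore exactly one solution with $u=v$. Setting $V=u\circ\rho^{-1}$ proves existence and uniqueness in (5).

All subsequential limits give the same function $u(p)+v(q)$. Hence, for every bounded continuous $H$,
$$n^{-2}\sum_eH(z_e)\to\mathbb EH(Z)\quad\text{in probability.} \tag{16}$$

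**Step 4: the cost.** Let $g\ge0$ be bounded on $[0,n]$, and put $\chi(z)\doteq\mathbb E[g(\xi_e)\mid\zeta_e=z]$. Consider the four sums
$$\sum_eg(\xi_e)Q_e,\qquad\sum_{e\in T}g(\xi_e),\qquad\sum_{e\in T}\chi(\zeta_e),\qquad\frac1n\sum_e\int_{-\infty}^{z_e}\chi\,d\Phi_n. \tag{17}$$
Consecutive sums differ by a centered variable of variance at most $2n\|g\|_\infty^2$.

- For the first pair, apply Lemma 2 conditionally on $\xi$. In case (K), apply Lemma 1.
- For the second pair, condition on $\zeta$ and on the marginals of $P$. This fixes $T$ and leaves the $\xi_e$ independent.
- For the third pair, apply Lemma 2 without conditioning.

The law of $\zeta_e$ is $e^{-\Phi_n/n}\,d\Phi_n/n$. Therefore
$$\int_0^ng(\xi)F(z,\xi)\,d\xi\ \le\ \int_{-\infty}^z\chi\,d\Phi_n\ \le\ e^{\Phi_n(z)/n}\int_0^ng(\xi)F(z,\xi)\,d\xi. \tag{18}$$
First take $g(\xi)=\xi\mathbf 1\{\xi\le L\}$. By (16), (18) and $\max_e\hat Q_e\to0$,
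$$\frac1n\sum_e\xi_e\mathbf 1\{\xi_e\le L\}\,Q_e\to\mathbb E\int_0^L\xi F(Z,\xi)\,d\xi\quad\text{in probability.} \tag{19}$$

Next take $g(\xi)=\xi\mathbf 1\{\xi>L\}$, which is at most $n$. Put $\Lambda_L(z)\doteq\int_L^\infty\xi F(z,\xi)\,d\xi$, and define $z^*$ by $\Phi_n(z^*)=n$. We bound the mean of the third sum in (17).

On $\mathcal G$, no tree edge has $\zeta_e>z^*$. So such edges contribute at most $2n^2\,\mathbb P(\mathcal G^c)$. For the other edges, apply Lemma 2 to $\chi\mathbf 1\{z\le z^*\}$. The corresponding fourth sum is always at most $n^3$, and on $\mathcal G$ it is controlled by (18). This gives
$$\frac1n\,\mathbb E\sum_e\xi_e\mathbf 1\{\xi_e>L\}\,Q_e\le\frac3{n^2}\sum_e\mathbb E[\Lambda_L(z_e)\mathbf 1_{\mathcal G}]+O(1/n).$$
For any $z_0$, monotonicity and (12) give $\Lambda_L(z)\le\Lambda_L(z_0)+C\omega(z)^3/\omega(z_0)$. By (14), the right side of the last display is therefore at most $3\Lambda_L(z_0)+C/\omega(z_0)+O(1/n)$. This tends to zero when we let $n$, then $L$, then $z_0$ go to infinity.

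With (19), we conclude that $\mathbb E\Lambda(Z)$ is finite and that $n^{-1}\sum_e\xi_eQ_e\to\mathbb E\Lambda(Z)$ in probability. Since $S/n\to2$, the first claim follows.

**Step 5: the support.** Consider case (R) with $t<1$. Every tree edge has $Q_e=\eta_e>0$. Given $(T,z)$, the pairs $(\xi_e,\zeta_e)$ off $T$ are independent and conditioned on $\zeta_e>z_e$. On $\mathcal G$, (14) gives $z_e=o(n)$. So an edge off $T$ is in the support with conditional probability $e^{\hat Q_e}H(z_e)/n$, where
$$H(z)\doteq\int_0^\infty\mathbf 1\{\psi(z,\xi)>0\}\,e^{-\psi(z,\xi)}\,d\xi=\Big[z+\frac1{(1-t)\kappa}\Big]_+-\Phi(z).$$
This function is continuous and bounded by $\Gamma(1-t)/\kappa$. Chebyshev's inequality and (16) give $|\mathrm{supp}\,Q|/n\to2+\mathbb EH(Z)$. By (5), $\mathbb E\Phi(Z)=2$, which yields the stated limit. ∎

### Proof of Corollary 3

In case (K), take $V(x)=2\log(e^{x/2}-1)$. Then $\mathbb P(V(R)>y)=1/(1+e^{y/2})$, so $\mathbb E[y+V(R)]_+=2\log(1+e^{y/2})$. This verifies (5). The variable $V(R)$ is logistic with variance $4\pi^2/3$, and $Z$ is symmetric. Hence
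$$\tfrac12\mathbb E\Lambda(Z)=\tfrac14\mathbb E[Z]_+^2=\tfrac18\mathrm{Var}\,Z=\frac{\pi^2}3 .$$

The Sinkhorn scaling of a positive seed is continuous in the seed, and is unchanged when the seed is multiplied by a constant. So as $\lambda\to\infty$, the matrix $P^\lambda$ converges to the normalized plan of case (S) with $\delta=0$.

By (11), equation (5) is then solved by $e^{V(x)/s}=x/\sqrt{2\Gamma(1-1/s)}$. Since $\mathbb ER^2=8$,
$$\tfrac12\mathbb E\Lambda(Z)=\frac{\Gamma(1-2/s)}4\Big(\frac8{2\Gamma(1-1/s)}\Big)^2=\frac{4\,\Gamma(1-2/s)}{\Gamma(1-1/s)^2}.$$
For $s=(2-t)/(1-t)$, we have $1-1/s=t^*$ and $1-2/s=tt^*$. Dividing by $\pi^2/3$ completes the proof. ∎
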